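\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathbb{S}_{++}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}

\title[Convergence of super-resolution via triple decomposition]{A short convergence proof for super-resolution via tensor triple decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The TTDSR algorithm of Cui and Chang fuses a hyperspectral and a multispectral image by applying L-BFGS to a regularized triple decomposition model. Their main theorem says that the whole sequence of iterates converges to a stationary point. In this paper, we give a short proof of that theorem. A compactness observation replaces the recursive eigenvalue estimates for the L-BFGS matrices. One nonincreasing quantity, built from a truncated distance, replaces the argument that traps the iterates near an accumulation point. The only quoted result is the classical \L ojasiewicz gradient inequality, which the original proof also quotes.
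\end{abstract}

\maketitle

\section{Introduction}

A hyperspectral image (HSI) resolves a scene finely in wavelength, and a multispectral image (MSI) resolves it finely in space. Fusion methods seek a super-resolution image (SRI) with both qualities. Kanatsoulis et al.\ \cite{KFSM} modeled the SRI by a CP decomposition, and Pr\'evost et al.\ \cite{PUCB} by a Tucker decomposition. Cui and Chang \cite{CC} used the triple decomposition of Qi et al.\ \cite{QCBZ} and solved their model by an L-BFGS method called TTDSR. They proved that its iterates converge to a stationary point \cite[Theorem 5.8]{CC}.

The known arguments for such a theorem have two technical parts. The first controls the L-BFGS matrices. In \cite[Appendix B]{CC}, five lemmas follow the extreme eigenvalues through the updates. Mannel \cite[Lemma 4.1]{Man} states more economical explicit bounds, one for the matrix and one for its inverse. For a proximal quasi-Newton method, vom Dahl et al.\ \cite{DDK} take boundedness of the matrices as an assumption.

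The second part passes from a subsequence to the whole sequence. The obstacle is that the \L ojasiewicz inequality holds only near an accumulation point. Absil et al.\ \cite{AMA} and Attouch et al.\ \cite{ABS} select a late iterate satisfying suitable smallness conditions, and prove by contradiction or induction that its successors cannot escape. Rebjock and Boumal \cite[Section 3.2]{RB} give a general form of this trapping argument. Bolte et al.\ \cite{BST} instead show that the iterates approach their accumulation set, and make the inequality uniform near that set by a finite cover. Backtracking methods were treated by Noll and Rondepierre \cite{NR}, and an L-BFGS method for tensor eigenvalues by Chang et al.\ \cite{CCQ}. The proof in \cite{CC} uses trapping by induction.

In this paper, both parts are replaced by simpler arguments.
\begin{enumerate}
\item We regard the coefficient $\rho$ of the BFGS update as a free nonnegative parameter. The L-BFGS matrix is then a continuous, positive definite function on a compact parameter set. No estimate has to be carried through the updates.
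\item We truncate the distance to an accumulation point $\bx_*$ at the radius $\delta$ on which the \L ojasiewicz inequality holds. With $\theta$ the exponent of that inequality and $c$ a suitable constant,
\[
\min\{\|\bx_k-\bx_*\|,\delta\}+c\,\bigl(f(\bx_k)-f(\bx_*)\bigr)^{1-\theta}
\]
is nonincreasing from the first iteration on. It tends to zero along a subsequence, so it tends to zero. No trapping, uniformization or Cauchy criterion is needed.
\end{enumerate}
The Hessian bound and the uniform lower bound on the step sizes used in \cite{CC} also become unnecessary.

The remaining ingredients are classical. Positivity of the BFGS update is a textbook fact \cite{NW}, and Lemma \ref{lem:stat} uses the usual continuity argument for Armijo's rule \cite{Pol}. Inequalities \eqref{eq:angle} and \eqref{eq:step} are the discrete form of \L ojasiewicz's length estimate found in \cite{AMA}. Adding a vanishing term to a distance to make it monotone is familiar from quasi-Fej\'er sequences \cite{Com}. We know of no earlier use of (1) or of the truncation in (2) for this purpose, although both are elementary.

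Section \ref{sec:pre} fixes notation. Sections \ref{sec:model} and \ref{sec:alg} recall the model and the algorithm of \cite{CC}. The proof is in Section \ref{sec:conv}, and Section \ref{sec:concl} concludes.

\section{Preliminary}\label{sec:pre}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We write $\PD$ for the set of real symmetric positive definite $d\times d$ matrices, and $\lambda_{\min}(H)$ for the least eigenvalue of $H\in\PD$. The tensor $\mathcal A\times_iP$ is obtained by applying the matrix $P$ to every mode-$i$ fiber of $\mathcal A$. The triple product of $\mathcal A\in\R^{m_1\times r_2\times r_3}$, $\mathcal B\in\R^{r_1\times m_2\times r_3}$ and $\mathcal C\in\R^{r_1\times r_2\times n_3}$ has entries
\[
\llbracket\mathcal A,\mathcal B,\mathcal C\rrbracket_{ijk}=\sum_{t,p,q}a_{ipq}b_{tjq}c_{tpk}.
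\]

\section{The triple decomposition model for image fusion}\label{sec:model}

Let $\mathcal Y_h$ and $\mathcal Y_m$ be the observed HSI and MSI, let $P_1,P_2,P_3$ be the degradation matrices, and let $\mu>0$. Collect the entries of $\mathcal A,\mathcal B,\mathcal C$ in a vector $\bx\in\R^d$. The model of \cite{CC} minimizes
\begin{equation*}
\begin{split}
f(\bx)={}&\bigl\|\mathcal Y_h-\llbracket\mathcal A\times_1P_1,\mathcal B\times_2P_2,\mathcal C\rrbracket\bigr\|_F^2\\
&+\bigl\|\mathcal Y_m-\llbracket\mathcal A,\mathcal B,\mathcal C\times_3P_3\rrbracket\bigr\|_F^2+\mu\|\bx\|^2 .
\end{split}
\end{equation*}
We use only that $f$ is a polynomial and that $f(\bx)\ge\mu\|\bx\|^2$. Its gradient is denoted by $\bg$.

\section{The L-BFGS algorithm}\label{sec:alg}
\numberwithin{equation}{section}

Fix a memory length $l\ge1$ and constants $\epsilon,\beta,\sigma\in(0,1)$. For iterates $\bx_k$, put
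\[
\bg_k=\bg(\bx_k),\qquad \bs_k=\bx_{k+1}-\bx_k,\qquad \by_k=\bg_{k+1}-\bg_k .
\]
Call the pair $(\bs_k,\by_k)$ \emph{accepted} if $\by_k^\top\bs_k\ge\epsilon$. Set $\rho_k=1/(\by_k^\top\bs_k)$ for an accepted pair and $\rho_k=0$ otherwise. The BFGS update is
\begin{equation}\label{eq:U}
U(H;\rho,\bs,\by)=V^\top HV+\rho\,\bs\bs^\top,\qquad V=I-\rho\,\by\bs^\top,
\end{equation}
and we abbreviate $U_k=U(\,\cdot\,;\rho_k,\bs_k,\by_k)$. Starting from $H_0\in\PD$, the method uses ordinary BFGS matrices $H_k=U_{k-1}(H_{k-1})$ for $1\le k\le l$. Afterwards it uses the limited memory matrices \cite{LN}
\begin{equation}\label{eq:H}
H_k=(U_{k-1}\circ\cdots\circ U_{k-l})(\gamma_kI),\qquad k>l .
\end{equation}
If the latest pair $(\bs,\by)=(\bs_{k-1},\by_{k-1})$ is accepted, $\gamma_k$ is either of the Barzilai--Borwein quotients $\by^\top\bs/\|\by\|^2$ and $\|\bs\|^2/\by^\top\bs$ \cite{BB}. Otherwise $\gamma_k=1$, as specified in the proof of \cite[Lemma B.3]{CC}.

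\begin{algo}[TTDSR \cite{CC}]\label{alg}
Choose $\bx_0\in\R^d$. For $k=0,1,\ldots$, set $\bp_k=-H_k\bg_k$ and $\bx_{k+1}=\bx_k+\alpha_k\bp_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ such that
\begin{equation}\label{eq:armijo}
f(\bx_k+\alpha\bp_k)\le f(\bx_k)+\sigma\alpha\,\bg_k^\top\bp_k .
\end{equation}
\end{algo}

Since $\sigma<1$, the definition of the derivative shows that whenever $\bg(\bx)^\top\bp<0$,
\begin{equation}\label{eq:strict}
f(\bx+\alpha\bp)<f(\bx)+\sigma\alpha\,\bg(\bx)^\top\bp
\end{equation}
for all small $\alpha>0$. Thus $\alpha_k$ exists if $H_k\in\PD$ and $\bg_k\ne0$. If $\bg_k=0$, then $\alpha_k=1$ and the iterates stay at $\bx_k$.

\section{Convergence analysis}\label{sec:conv}

First we place the iterates and the matrices in compact sets.

\begin{lemma}\label{lem:compact}
Algorithm \ref{alg} is well defined, $\{f(\bx_k)\}$ is nonincreasing, $\{\bx_k\}$ is bounded, and all $H_k$ lie in a compact set $\mathcal K\subset\PD$.
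\end{lemma}

\begin{proof}
Let $H\in\PD$ and $\rho\ge0$, and let $\bs,\by$ be arbitrary. For $\bv\ne0$,
\[
\bv^\top U(H;\rho,\bs,\by)\,\bv=(V\bv)^\top H(V\bv)+\rho\,(\bs^\top\bv)^2>0,
\]
because both terms are nonnegative, and $V\bv=\bv$ if the second vanishes. So $U(H;\rho,\bs,\by)\in\PD$. As $\gamma_k>0$, every $H_k$ is in $\PD$, every line search ends, and \eqref{eq:armijo} makes $\{f(\bx_k)\}$ nonincreasing. In particular $\mu\|\bx_k\|^2\le f(\bx_0)$.

Since $\bg$ is continuous, there is $R\ge1$ with $\|\bs_k\|,\|\by_k\|\le R$ for all $k$. By the Cauchy--Schwarz inequality, an accepted pair satisfies
\[
\frac{\epsilon}{R^2}\le\frac{\by_k^\top\bs_k}{\|\by_k\|^2}\le\frac{\|\bs_k\|^2}{\by_k^\top\bs_k}\le\frac{R^2}{\epsilon}.
\]
Hence \eqref{eq:H} evaluates one fixed polynomial map at a number $\gamma$ and $l$ triples $(\rho,\bs,\by)$ subject to
\[
\epsilon/R^2\le\gamma\le R^2/\epsilon,\qquad 0\le\rho\le1/\epsilon,\qquad \|\bs\|,\|\by\|\le R .
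\]
These inequalities define a compact set. Its image is compact, and lies in $\PD$ by the first paragraph. Adding $H_0,\ldots,H_l$ to the image gives $\mathcal K$.
\end{proof}

Next we identify the accumulation points.

\begin{lemma}\label{lem:stat}
If $\bx_*$ is an accumulation point of $\{\bx_k\}$, then $f(\bx_k)\to f(\bx_*)$ and $\bg(\bx_*)=0$.
\end{lemma}

\begin{proof}
The first claim follows from monotonicity. Choose a subsequence along which $\bx_k\to\bx_*$ and $H_k\to H_*\in\mathcal K$. Along it, $\bp_k\to\bp_*=-H_*\bg(\bx_*)$.

Suppose $\bg(\bx_*)\ne0$. Then $\bg(\bx_*)^\top\bp_*<0$, so \eqref{eq:strict} holds at $(\bx_*,\bp_*)$ for some fixed $\alpha\in\{1,\beta,\beta^2,\ldots\}$. By continuity it holds at $(\bx_k,\bp_k)$ for all large $k$ in the subsequence. For these $k$ we have $\alpha_k\ge\alpha$, and therefore
\[
f(\bx_k)-f(\bx_{k+1})\ge-\sigma\alpha\,\bg_k^\top\bp_k\longrightarrow-\sigma\alpha\,\bg(\bx_*)^\top\bp_*>0 .
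\]
This contradicts the convergence of $\{f(\bx_k)\}$.
\end{proof}

We now quote the classical inequality, called the Kurdyka--\L ojasiewicz property in \cite{CC}. It applies to $f$ because polynomials are analytic.

\begin{proposition}[\L ojasiewicz \cite{Loj}; see also \cite{BDL}]\label{prop:L}
Let $f:\R^d\to\R$ be real analytic and $\nabla f(\bx_*)=0$. There are $\delta,K>0$ and $\theta\in(0,1)$ such that
\[
|f(\bx)-f(\bx_*)|^\theta\le K\|\nabla f(\bx)\|\qquad\text{whenever }\|\bx-\bx_*\|<\delta .
\]
\end{proposition}

The following is the main theorem of \cite{CC}, together with the finite length of the sequence.

\begin{theorem}\label{thm:main}
For every $\bx_0$, the whole sequence $\{\bx_k\}$ generated by Algorithm \ref{alg} converges to a point $\bx_*$ with $\bg(\bx_*)=0$. Moreover, $\sum_k\|\bx_{k+1}-\bx_k\|<\infty$.
\end{theorem}

\begin{proof}
If some $\bg_k$ vanishes, the sequence stays at a stationary point and we are done. Otherwise $\{f(\bx_k)\}$ decreases strictly. By the two lemmas, there is a stationary accumulation point $\bx_*$, and the numbers $e_k=f(\bx_k)-f(\bx_*)$ are positive and decrease to zero.

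By compactness, $\kappa=\min_{H\in\mathcal K}\lambda_{\min}(H)/\|H\|$ is positive. Since $\|\bs_k\|\le\alpha_k\|H_k\|\|\bg_k\|$, condition \eqref{eq:armijo} gives
\begin{equation}\label{eq:angle}
e_k-e_{k+1}\ge\sigma\alpha_k\,\bg_k^\top H_k\bg_k\ge\sigma\kappa\,\|\bg_k\|\,\|\bs_k\| .
\end{equation}
Take $\delta,K,\theta$ from Proposition \ref{prop:L} at $\bx_*$, and define
\[
\phi_k=\frac{K\,e_k^{1-\theta}}{\sigma\kappa(1-\theta)},\qquad
E_k=\min\{\|\bx_k-\bx_*\|,\delta\}+\phi_k .
\]
The numbers $\phi_k$ decrease to zero. We claim that $E_{k+1}\le E_k$ for every $k$.

If $\|\bx_k-\bx_*\|\ge\delta$, then $E_{k+1}\le\delta+\phi_k=E_k$. If $\|\bx_k-\bx_*\|<\delta$, then the concavity of $t^{1-\theta}$, inequality \eqref{eq:angle} and Proposition \ref{prop:L} give, in this order,
\begin{equation}\label{eq:step}
\phi_k-\phi_{k+1}\ge\frac{K(e_k-e_{k+1})}{\sigma\kappa\,e_k^{\theta}}\ge\frac{K\|\bg_k\|}{e_k^\theta}\,\|\bs_k\|\ge\|\bs_k\| .
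\end{equation}
So $E_{k+1}\le\|\bx_k-\bx_*\|+\|\bs_k\|+\phi_{k+1}\le E_k$, and the claim holds.

Since $\bx_*$ is an accumulation point, a subsequence of $\{E_k\}$ tends to zero. By monotonicity $E_k\to0$, and hence $\bx_k\to\bx_*$. Finally, \eqref{eq:step} now holds for all large $k$, and summing it gives $\sum_k\|\bs_k\|<\infty$.
\end{proof}

By continuity, the theorem contains the other two theorems of \cite[Section 5]{CC}: the function values converge and $\|\bg_k\|\to0$.

\begin{remark}
Theorem \ref{thm:main} implies $\by_k^\top\bs_k\to0$. So only finitely many pairs are accepted, and $H_k=I$ for all large $k$: TTDSR ends as steepest descent. The proof does not depend on this feature. Suppose that pairs are accepted when $\by_k^\top\bs_k\ge\epsilon\|\bs_k\|^2>0$, a common cautious test (see \cite{Man}). Dividing both vectors of an accepted pair by $\|\bs_k\|$, and recomputing $\rho_k$, changes neither $U_k$ nor the Barzilai--Borwein quotients. The rescaled pair satisfies $\|\bs\|=1$, $\by^\top\bs\ge\epsilon$ and $\|\by\|\le L$, where $L$ is a Lipschitz constant of $\bg$ on a ball containing the iterates. Thus Lemma \ref{lem:compact} holds after enlarging $R$, and the rest of the proof is unchanged.
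\end{remark}

\section{Conclusion}\label{sec:concl}

We have proved the convergence theorem for TTDSR under its original hypotheses, using one compact set of matrices and one monotone sequence. Unlike the eigenvalue estimates of \cite{CC,Man}, compactness gives no explicit lower bound for $\kappa$, but the theorem requires none. The tensor structure plays no role, and the same proof applies to any real analytic $f$ on $\R^d$ for which $\{\bx:f(\bx)\le f(\bx_0)\}$ is bounded.

\end{document}
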